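# Division-Free Inference in Multiply Sectioned Bayesian Networks Using Linked Junction Forests, Without Repeated Local Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang and Chen proved that lazy inference in a linked junction forest is exact. Their method divides potentials, and an agent with $k$ adjacent agents performs $k+1$ local propagations. We obtain exactness on the same structure, for finite variables over any commutative semiring, with no division and no factor $k+1$. After compilation, a forest with $n$ clusters, $p$ potentials and at most $d$ configurations per cluster needs $O((n+p)d)$ additions and multiplications in total. Each hyperlink is used once in each direction. The constant is absolute, and the bound is optimal in the worst case for general potentials.

## 1.1 Introduction

Multiply Sectioned Bayesian Networks (MSBNs) [12] let agents reason jointly while exchanging beliefs on shared variables only. Their standard compiled form is the linked junction forest (LJF), which has one junction tree (JT) per agent. A message between agents is split into small pieces, one for each *linkage* of their interface. Xiang and Chen [13] carried lazy propagation [8] over to this structure and proved that it gives every agent the exact marginal on its subdomain.

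Their method has two costs. An agent propagates through its whole JT once for each of its $k$ adjacent agents and once for itself, so the total work can be quadratic in the size of the system. It also divides potentials, to remove information that is duplicated between linkages.

Other methods address these costs separately. Xiang and Jensen [14] avoid division by keeping $k+1$ local structures per agent. These may have smaller clusters than the LJF, but each needs its own pass. The methods are compared in [15]. Jin and Wu [6] reduce the repeated work by delaying the handling of inter-agent messages and by partial local propagation. Division itself offers a way to avoid repetition: an agent can make its JT consistent and then divide out each receiver's contribution, as in HUGIN. This is unavailable in a general semiring. To our knowledge, no division-free method was known to have linear total cost.

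We give such a method. Consider an agent with $n$ clusters, $p$ potentials, $m$ linkages over all its interfaces, and at most $d$ configurations per cluster. We compile its JT into one program that computes all its outgoing messages and all its cluster marginals with

$$O((n+p+m)\,d)$$

additions and multiplications. The constant depends neither on $k$ nor on the number of variables in a cluster. The program is exact over every commutative semiring, and it needs no root agent. When the bounds are summed over agents, the term $m$ is absorbed. The whole system then meets the usual worst-case bound for one single-agent propagation [9], although each hyperlink is crossed only once in each direction.

We use two earlier tools: bucket elimination [4], and a theorem of Kulikov, Mikhailin, Mokhov and Podolskii [7] on products that omit a few factors. That theorem concerns one fixed set of factors. In a JT, the omitted factors can lie far from the linkage, and the other factors are marginalized on the way. The new step is to share this work among all receivers, on domains that shrink geometrically and never leave a cluster.

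Sections 1.2 and 1.3 give the background, and Section 1.4 presents the algorithms. Section 1.5 proves exactness. Section 1.6 proves the main result, Theorem 12, and two lower bounds. Section 1.7 treats observations.

## 1.2 Overview of MSBNs

### 1.2.1 Multiply Sectioned Bayesian Networks

Agents $A_i$ have subdomains $N_i$ with union $\mathcal N$. They are the nodes of a tree, the *hypertree*, in which $N_i\cap N_j$ is contained in every subdomain on the path from $A_i$ to $A_j$. A link of this tree is a *hyperlink*, and the intersection of its two subdomains is its *interface*.

Each conditional probability table belongs to one agent whose subdomain contains its variables. Let $B_i$ be the product of the potentials of $A_i$. The *joint system potential* is $B_F=\prod_i B_i$.

We do not use normalization or the directions of arcs. A *potential* is any table with entries in a fixed commutative semiring, as in [1]. Probabilities are one case. The integers modulo a composite number are a case in which nonzero factors cannot always be cancelled. Besides commutativity and associativity, our calculations use the distributive law: a factor that contains no variable of $X$ can be moved across $\sum_X$.

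Each variable has finitely many values, and at least two. We write $\|X\|$ for the number of configurations of a set $X$. Hence

$$X_1\subsetneq\cdots\subsetneq X_r\quad\Longrightarrow\quad \sum_{j=1}^r\|X_j\|\le 2\|X_r\|. \tag{1}$$

### 1.2.2 Linked Junction Forest

We use the following properties of the standard compilation [12]. A *clique* is a maximal complete set of vertices.

**Definition 1** *An LJF gives each agent a chordal graph $G$ on its subdomain $N$, and a JT $T$ whose clusters are the cliques of $G$. The domain of each potential of the agent lies in a cluster. Each interface $I$ of the agent satisfies two conditions.*

*(L1) The variables of $N\setminus I$ can be deleted from $G$ one at a time so that each has pairwise adjacent neighbours when it is deleted.*

*(L2) The graphs of the two agents agree on $I$. The cliques of this common subgraph are the* linkages.

Condition (L1) expresses the construction of a linkage tree, which repeatedly removes a variable outside $I$ that occurs in only one cluster. Every linkage has the form $C\cap I$ for a cluster $C$. A hyperlink therefore has no more linkages than either of its agents has clusters.

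Condition (L1) implies the following property, known in statistics as the graphical condition for collapsibility [2].

**Lemma 2** *If two distinct variables of an interface $I$ are joined in $G$ by a walk whose interior avoids $I$, then they are adjacent.*

Proof:

Shorten the walk to a path and perform the deletions of (L1). When an interior vertex is deleted, its two neighbours on the path are adjacent, so the path can bypass it. Finally a single edge remains. □

To avoid empty sets, we add a dummy variable $o$ with one value to every subdomain, cluster, interface, linkage and potential. This changes no table and preserves Definition 1. Inequality (1) remains true for sets that all contain $o$.

## 1.3 Overview of Products With Omissions

The next result shows that many long products can be computed at a cost governed by the number of factors they omit.

**Theorem 3 (Theorem 1 in [7], for the free commutative semigroup)** *Let $H$ be an $\ell\times\ell$ zero-one matrix with $\omega\ge\ell$ zeroes and no zero row. For commuting indeterminates $\xi_1,\dots,\xi_\ell$, all the products $\prod_{j:H_{ij}=1}\xi_j$ can be computed with $O(\omega)$ multiplications. The circuit can be constructed in deterministic polynomial time.*

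A *store* $\sigma$ is a finite family of potentials together with a set of variables, its *frame*, that contains all their domains. Members are distinguished by name, even when their tables are equal.

A *call* $\langle\sigma\mid X\rangle$ returns the product of the members of $\sigma$ outside $X$, as a potential on the frame. The empty product is the unit potential. The members of $\sigma\cap X$ are the *omissions* of the call.

**Corollary 4** *Let a store with frame $Y$ have $r$ members. Any $q$ calls that are known in advance and have $\omega$ omissions in total can be answered with $O((r+q+\omega)\|Y\|)$ semiring multiplications.*

Proof:

Assume $q\ge1$. Form the $q\times r$ matrix with a zero for each omission. Enlarge it to a square matrix of order $2(r+q+1)$, with two zeroes in each added row and ones in all other added positions. Apply Theorem 3, substituting the unit potential for the added indeterminates. Each multiplication of potentials on $Y$ costs $\|Y\|$ semiring multiplications. □

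## 1.4 Division-Free Inference With LJFs

We fix one agent, with subdomain $N$, graph $G$ and JT $T$. Algorithms 1 to 4 are run symbolically at compile time. They produce a straight-line program whose instructions multiply two potentials or sum a potential over some variables. Unit potentials are available as constants. The program does not depend on the semiring or on the table entries.

### 1.4.1 Potential Assignment

Root $T$ and list its clusters with parents before children. Order the variables by first appearance in this list, with $o$ first and other ties broken arbitrarily. If $C$ is the first cluster containing $v$, put

$$K(v)=\{x\in C:x\le v\},\qquad S(v)=K(v)\setminus\{v\}.$$

The set $S(v)$ consists of all earlier neighbours of $v$. Indeed, if $x<v$ share a cluster $C'$, then $C$ lies on the path from the first cluster containing $x$ to $C'$, so $x\in C$. It follows that every nonempty complete set $Y$ lies in $K(\max Y)$. In particular, each cluster $C$ equals $K(\max C)$.

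The *elimination tree* has root $o$ and gives each $v\ne o$ the parent $\max S(v)$. Its edges are edges of $G$. From now on, children and ancestors refer to this tree. We write $t\preceq v$ if $t$ is $v$ or an ancestor of $v$, and $[t,v]$ for the path between them. The subtree rooted at $v$ is $U(v)$.

If $c$ is a child of $v$, then $S(c)$ is complete with maximum $v$. Thus $v\in S(c)\subseteq K(v)$. Iterating this inclusion gives

$$x\in K(v)\ \Longrightarrow\ x\preceq v\ \text{ and }\ x\in K(u)\text{ for all }u\in[x,v]. \tag{2}$$

So of any two adjacent variables, one is an ancestor of the other. Also,

$$t\preceq v\ \Longrightarrow\ K(v)\subseteq S(t)\cup[t,v]. \tag{3}$$

The *inputs* of the program are:

- the $p$ potentials of the agent;
- one evidence potential $\delta_x$ on $\{o,x\}$ for each $x\ne o$, initially the unit potential and regarded as a factor of the agent's product $B_i$;
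- one incoming potential $\nu_Q$ on $Q$ for each linkage $Q$ of each of its hyperlinks.

For a potential $e$, let $\operatorname{last}(e)$ be the largest variable of its domain. The *bucket* $\beta(v)$ contains the inputs $f$ with $\operatorname{last}(f)=v$, and a potential $\lambda_c$ for each child $c$ of $v$. Members of buckets are called *items*. The $\lambda_c$ are computed by bucket elimination [4].

**Algorithm 1 (CollectBuckets)** *For each $c\ne o$, in decreasing order, multiply the items of $\beta(c)$ into a potential on $K(c)$ and sum out $c$. The result is $\lambda_c$, with domain $S(c)$.*

By (2), a variable of $U(c)$ occurs only in inputs whose buckets are in $U(c)$. Induction and the distributive law give

$$\lambda_c=\sum_{U(c)}\ \prod_{\substack{f\text{ input}\\ \operatorname{last}(f)\in U(c)}}f. \tag{4}$$

### 1.4.2 Division-Free Inference: An Example

We suppress $o$, evidence and incoming potentials. Let four clusters carry the potentials

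$$f_1(a,b,u_1),\quad f_2(b,u_2),\quad f_3(a,b,y),\quad f_4(b,y,w).$$

Use the order $a<b<u_1<u_2<y<w$. Then $\beta(b)$ contains $\lambda_{u_1}(a,b)=\sum_{u_1}f_1$ and $\lambda_{u_2}(b)=\sum_{u_2}f_2$.

Take the interface $\{b,u_2,w\}$, whose linkages are $\{b,u_2\}$ and $\{b,w\}$. Put $\rho(b,y)=\sum_a\lambda_{u_1}f_3$. A correct message consists of $f_2$ on the first linkage and $\sum_y\rho f_4$ on the second. The second piece must omit $\lambda_{u_2}$, since $f_2$ is sent separately. The agent's own marginal on $\{b,y,w\}$ is $\rho\lambda_{u_2}f_4$, which includes it.

Both computations can share $\rho$ if $\lambda_{u_2}$ is kept apart when $a$ is summed out. It can then be carried on $\{b\}$ instead of $\{a,b\}$, which at least halves the cost of handling it.

The general method follows this pattern. An item is kept apart as long as some later computation will omit it. Corollary 4 supplies the different products needed for different receivers.

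### 1.4.3 Local Propagation

We express all outputs in one form. For $t\preceq h$, put

$$\Lambda(h)=\{\lambda_u:o\prec u\preceq h\},\qquad
\beta[t,h]=\Big(\bigcup_{v\in[t,h]}\beta(v)\Big)\setminus\Lambda(h).$$

**Definition 5** *A* request *is a triple $(t,h,E)$ such that $t\preceq h$, $S(t)\subseteq K(h)$, $E\subseteq\beta[t,h]$, and the domain of every item of $E$ lies in $K(h)$. Its* value *is the following potential on $K(h)$:*

$$V(t,h,E)=\sum_{[t,h]\setminus K(h)}\ \prod_{e\in\beta[t,h]\setminus E}e.$$

By (4), the request $(o,\max C,\emptyset)$ has as its value the marginal on the cluster $C$ of the product of all inputs. We call it the *cluster request* of $C$.

Fix a family $\mathcal R$ of requests. An item $e$ is *protected at $v$* if $\operatorname{last}(e)\prec v$ and some $(t,h,E)\in\mathcal R$ has $e\in E$ and $v\preceq h$. Let $\Pi(v)$ be the set of these items.

If $c$ is a child of $v$ and $e\in\Pi(c)$, then

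$$\operatorname{dom}(e)\subseteq S(c),\qquad e\notin\Lambda(c),\qquad e\in\Pi(v)\cup\beta(v). \tag{5}$$

For the first claim, each variable of $e$ is a proper ancestor of $c$ and belongs to $K(h)$, so (2) applies. The second holds because $\Lambda(c)\subseteq\Lambda(h)$ and $E$ avoids $\Lambda(h)$. The third is immediate from the definition.

At each $v$ we keep a store $\sigma(v,x)$ for every $x\in K(v)$. Its frame is

$$K_x(v)=\{y\in K(v):y\le x\}.$$

We start with $\sigma(o,o)=\beta(o)$. The next algorithm passes the stores down one edge.

**Algorithm 2 (PassStores)** *Let $c$ be a child of $v$ and let $D=K(v)\setminus S(c)$. Put $z=\min D$, or $z=\infty$ if $D$ is empty.*

*(1) Create the store $\sigma(c,c)=\beta(c)$.*

*(2) For each $x\in S(c)$ with $x<z$, let $\sigma(c,x)$ be another name for the store $\sigma(v,x)$.*

*(3) If $D\ne\emptyset$, define the following potential on $S(c)$:*

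$$\rho_c=\sum_D\ \prod_{x\in K(v),\,x\ge z}\langle\sigma(v,x)\mid\Pi(c)\cup\Lambda(c)\rangle.$$

*For each $x\in S(c)$ with $x>z$, create a new store $\sigma(c,x)$ with members $\Pi(c)\cap\beta(x)$. Add $\rho_c$ to the new store $\sigma(c,v)$.*

In step (2), the frame is unchanged and nothing is copied. In step (3), each new frame $K_x(c)$ is a proper subset of $K_x(v)$, because it has lost $z$. The store $\sigma(c,v)$ is among the new ones, since $v=\max K(v)$ and $v\notin D$. By (5), the new frames contain the domains of their members.

Two facts follow by induction from (5). Every item in $\sigma(v,x)$ belongs to $\beta(x)$. Every $e\in\Pi(v)\cup\beta(v)$ is a member of $\sigma(v,\operatorname{last}(e))$. The potentials $\rho_c$ are not items and are never omitted.

**Algorithm 3 (AnswerRequests)** *Given $\mathcal R$, perform CollectBuckets. Then perform PassStores on every edge, from the root down. For each $(t,h,E)\in\mathcal R$, output*

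$$\prod_{x\in K(h),\,x\ge t}\langle\sigma(h,x)\mid E\cup\Lambda(h)\rangle.$$

*Here and in PassStores, multiply the results of calls in increasing order of $x$. Implement all calls to one store, under all its names, by a single application of Corollary 4.*

The calls depend only on the structure and on $\mathcal R$, so they are known in advance. The program is acyclic, because $\rho_c$ uses only stores created at proper ancestors of $c$.

### 1.4.4 Communication

Fix an interface $I$. We construct one request for each of its linkages.

For $x\in I$, put $J(x)=K(x)\cap I$. For $x\in I\setminus\{o\}$, let $x^-$ be its nearest proper ancestor in $I$, and call $x$ an *$I$-child* of $x^-$. Let $t(x)$ be the child of $x^-$ on the path to $x$, and put $t(o)=o$. Thus $x$ is the only member of $I$ on $[t(x),x]$. Call $x$ *open* if $S(t(x))\not\subseteq I$.

The following lemma allows us to group the variables of $I$ by linkage.

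**Lemma 6** *(a) The map $x\mapsto t(x)$ is injective, and $S(t(x))\cap I\subseteq J(x)$.*

*(b) Each $y\in I$ has at most one open $I$-child. If $x$ is such a child, then $J(y)\subseteq J(x)$.*

*(c) $J(y)$ fails to be a linkage if and only if some $I$-child $x$ of $y$ has $J(y)\subseteq J(x)$.*

Proof:

Distinct $I$-children of one variable are not ancestors of each other. By (2), they are not adjacent.

(a) If $t(x)=t(x')$ with $x\ne x'$, then $x$ and $x'$ are $I$-children of one variable. The tree path between them has its interior outside $I$, so Lemma 2 makes them adjacent. This is a contradiction. Next, if $u\in S(t(x))\cap I$, apply Lemma 2 to the path $u,t(x),\dots,x$. It shows that $u$ is an earlier neighbour of $x$.

(b) Let $x$ be an open $I$-child of $y$, and choose $w\in S(t(x))\setminus I$. Then $w$ lies in the complete set $K(y)$. For $u\in J(y)$, Lemma 2 applied to $u,w,t(x),\dots,x$ gives $u\in J(x)$.

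Suppose that $x'$ is a second open $I$-child, with corresponding variable $w'$. Then $w$ and $w'$ are equal or adjacent. A walk through them joins $x$ to $x'$ with its interior outside $I$, which again gives a contradiction.

(c) If $J(y)\subseteq J(x)$, the inclusion is proper, so $J(y)$ is not a clique of the subgraph on $I$.

Conversely, suppose that some $u\in I\setminus J(y)$ is adjacent to all of $J(y)$. Then $u>y$, since otherwise $u\in J(y)$. Hence $J(y)\subseteq K(u)$ and $y\prec u$. By (2), the $I$-child $x$ of $y$ on $[y,u]$ has $J(y)\subseteq J(x)$. □

Whenever $J(y)$ is not a linkage, choose as the *successor* of $y$ an $I$-child $x$ with $J(y)\subseteq J(x)$. Choose the open one if it exists. By (b) and (c), every open variable is chosen as a successor.

The successor relation partitions $I$ into *chains*, along which $J$ increases. This adapts the supernode partition of sparse matrix computation (see [11]). The priority given to open variables takes account of the variables outside $I$.

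Each linkage $Q$ equals $J(\max Q)$, so chains correspond one-to-one to linkages. Let the chain of $Q$ run from $x_Q$ to $h_Q=\max Q$, and put $t_Q=t(x_Q)$. Since $x_Q$ is not open, part (a) gives

$$S(t_Q)\subseteq J(x_Q)\subseteq Q\subseteq K(h_Q). \tag{6}$$

With $Q'$ ranging over the linkages of this interface, define

$$E_Q=\{\nu_Q\}\cup\{\lambda_{t_{Q'}}:\ x_{Q'}\ne o\text{ and }x_{Q'}^-\text{ is in the chain of }Q\}.$$

Proposition 8 verifies that $(t_Q,h_Q,E_Q)$ is a request.

**Algorithm 4 (CompileAgent)** *Let $\mathcal R$ contain all cluster requests, and the requests $(t_Q,h_Q,E_Q)$ for all linkages of all hyperlinks of the agent. Apply AnswerRequests to $\mathcal R$. For each linkage $Q$, append the instruction*

$$\mu_Q=\sum_{K(h_Q)\setminus Q}V(t_Q,h_Q,E_Q).$$

At run time, the agents evaluate their programs on demand.

**Algorithm 5 (CommunicateBeliefDF)** *Each agent $A$ does the following, keeping every result so that no instruction is executed twice.*

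*(1) For each adjacent agent $A'$, once $A$ has heard from all its other adjacent agents, it evaluates the instructions on which the $\mu_Q$ for $A'$ depend. It sends these potentials in one message, and $A'$ takes them as its inputs $\nu_Q$.*

*(2) Once $A$ has heard from all adjacent agents, it evaluates its cluster requests.*

*Steps that are enabled may be taken in any order.*

## 1.5 Soundness

The first proposition describes what the stores represent.

**Proposition 7** *Let $t\preceq v$, $S(t)\subseteq K(v)$ and $X\subseteq\Pi(v)\cup\beta(v)$. Then*

$$\prod_{x\in K(v),\,x\ge t}\langle\sigma(v,x)\mid X\cup\Lambda(v)\rangle
=\sum_{[t,v]\setminus K(v)}\ \prod_{e\in\beta[t,v]\setminus X}e. \tag{7}$$

*In particular, AnswerRequests outputs the value of every request in $\mathcal R$.*

Proof:

We use induction on the length of $[t,v]$. For $v=t$, both sides are the product of $\beta(t)\setminus X$.

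Now let $c$ be a child of $v$, with $t\preceq v$, $S(t)\subseteq K(c)$ and $X\subseteq\Pi(c)\cup\beta(c)$. Then $S(t)\subseteq S(c)\subseteq K(v)$. Put $X'=X\cap\Pi(c)$. By (5), the induction hypothesis applies at $v$ to $X'\cup\{\lambda_c\}$. It gives

$$M:=\prod_{x\in K(v),\,x\ge t}\langle\sigma(v,x)\mid X'\cup\Lambda(c)\rangle
=\sum_{[t,v]\setminus K(v)}\ \prod_{e\in\beta[t,v]\setminus(X'\cup\{\lambda_c\})}e.$$

Let $D$ and $z$ be as in PassStores. By (3) and $S(t)\subseteq S(c)$, we have $D\subseteq[t,v]$. Hence $z\ge t$, and $[t,c]\setminus K(c)$ is the disjoint union of $[t,v]\setminus K(v)$ and $D$. Items of $\beta(c)$ contain none of these variables. The right side of (7) at $c$ is therefore

$$\langle\sigma(c,c)\mid X\rangle\ \sum_D M.$$

If $D$ is empty, all stores of $v$ are inherited, and this is the left side at $c$.

Otherwise, divide the potentials that occur in the calls defining $M$ into three groups.

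1. Those from stores with $x<z$. Their frames avoid $D$, and these stores are inherited by $c$.
2. Those from stores with $x\ge z$ that belong to $\Pi(c)$. By (5), their domains avoid $D$. They are exactly the items outside $X'$ that are placed in the new stores of step (3).
3. The remaining potentials from stores with $x\ge z$. Since $X'\subseteq\Pi(c)$, they are exactly the factors in the definition of $\rho_c$.

The first two groups move outside $\sum_D$. The third sums to $\rho_c$, which lies in $\sigma(c,v)$, and $v\ge t$. We obtain the left side of (7) at $c$.

Finally, a request $(t,h,E)\in\mathcal R$ has $E\subseteq\Pi(h)\cup\beta(h)$, so (7) applies with $v=h$ and $X=E$. □

Next we show that the linkage potentials multiply to the required marginal, with nothing counted twice.

**Proposition 8** *Let $I$ be the interface with an adjacent agent $A'$. Let $\Phi$ be the product of all inputs except those from $A'$. Then each $(t_Q,h_Q,E_Q)$ is a request, and*

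$$\prod_Q\mu_Q=\sum_{N\setminus I}\Phi,$$

*where $Q$ ranges over the linkages of $I$.*

Proof:

Cut the elimination tree at the edge above each $t_Q\ne o$. By Lemma 6(a), the $t_Q$ are distinct. Let $U_Q$ be the component with top vertex $t_Q$. These components partition $N$.

First, we determine $U_Q$. The upper end of every cut edge is in $I$. The members of $I$ on $[t_Q,h_Q]$ form the chain of $Q$. From a chain member with successor $x$, this path continues to $t(x)$. That edge is not cut, because $x$ does not start a chain and $x\mapsto t(x)$ is injective. Thus $[t_Q,h_Q]\subseteq U_Q$.

Since the chains partition $I$, the set $U_Q\cap I$ is exactly the chain of $Q$. The cut edges directly below $U_Q$ therefore correspond to the items $\lambda_{t_{Q'}}$ in $E_Q$. Consequently,

$$U_Q=[t_Q,h_Q]\ \cup\bigcup_{c:\ \lambda_c\in\beta[t_Q,h_Q]\setminus E_Q}U(c). \tag{8}$$

Next, we check Definition 5. The condition on $S(t_Q)$ follows from (6). The item $\nu_Q$ lies in $\beta(h_Q)$ and has domain $Q$. An item $\lambda_{t_{Q'}}\in E_Q$ lies in $\beta(y)$ for a member $y$ of the chain of $Q$. It is not in $\Lambda(h_Q)$, since no edge of $[t_Q,h_Q]$ is cut. By (6) for $Q'$, its domain satisfies

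$$S(t_{Q'})\subseteq K(y)\cap I=J(y)\subseteq Q.$$

So the triple is a request.

Let $\Phi_Q$ be the product of the inputs other than $\nu_Q$ whose buckets lie in $U_Q$. Each component contains exactly one input from $A'$, namely its own $\nu_Q$. Hence $\Phi=\prod_Q\Phi_Q$. Expanding the $\lambda_c$ by (4) and using (8), we obtain

$$V(t_Q,h_Q,E_Q)=\sum_{U_Q\setminus K(h_Q)}\Phi_Q.$$

By (3) and (6), $K(h_Q)\setminus Q\subseteq U_Q$. Also $U_Q\cap I\subseteq Q\subseteq I$. Therefore

$$\mu_Q=\sum_{U_Q\setminus I}\Phi_Q. \tag{9}$$

Again by (3) and (6), all variables of $\Phi_Q$ lie in $U_Q\cup I$. Thus a variable summed out in (9) occurs in no $\Phi_{Q'}$ with $Q'\ne Q$. The sets $U_Q\setminus I$ partition $N\setminus I$, and multiplying (9) over all $Q$ gives the result. □

All receivers share one program. We must therefore check that the message to an agent never waits for the message from that agent.

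**Proposition 9** *No instruction needed for a potential $\mu_Q$ sent to $A'$ reads an input received from $A'$.*

Proof:

The program is the same over every semiring. Run it over the nonnegative integers, with all inputs from $A'$ identically zero and all other inputs identically one. An instruction with an identically zero operand returns an identically zero potential. So if a sequence of instructions led from an input of $A'$ to $\mu_Q$, then $\mu_Q$ would vanish. By (9), it is positive. □

We can now extend Theorem 7 and Corollary 8 of [13] to all commutative semirings.

**Theorem 10** *Let $F$ be an LJF over a commutative semiring. In any order of execution, CommunicateBeliefDF terminates after one message in each direction on each hyperlink. Then every agent $A_i$ satisfies*

$$B_i\prod_Q\nu_Q=\sum_{\mathcal N\setminus N_i}B_F,$$

*where the product is over all its incoming potentials. Its output for each cluster $C$ is $\sum_{\mathcal N\setminus C}B_F$.*

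Proof:

For adjacent agents $A_i$ and $A_j$, consider the side of their hyperlink that contains $A_i$. Let $\mathcal N_{ij}$ be the union of the subdomains on that side, and $B_{ij}$ the product of the agents' own potentials there.

We show by induction on the number of agents on that side that the message from $A_i$ to $A_j$ is sent, and that its product is

$$M_{ij}=\sum_{\mathcal N_{ij}\setminus N_j}B_{ij}.$$

By induction, $A_i$ receives the messages from all adjacent $A_l$ with $l\ne j$. By Proposition 9, it can then compute its message to $A_j$.

The hypertree property implies that the sets $\mathcal N_{li}\setminus N_i$ are disjoint, and that their variables occur only on their own sides. Hence

$$B_i\prod_{l\ne j}M_{li}=\sum_{\mathcal N_{ij}\setminus N_i}B_{ij}.$$

By Proposition 8, $M_{ij}$ is the sum of this potential over $N_i\setminus N_j$. Since $\mathcal N_{ij}\cap N_j=N_i\cap N_j$, the induction is complete.

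The same calculation with all adjacent agents included gives the stated identity. The cluster request of $C$ then sums out $N_i\setminus C$. □

## 1.6 Complexity

We count semiring additions and multiplications. For one agent, put

$$W=\sum_{v\in N}(1+|\beta(v)|)\,\|K(v)\|.$$

This is the usual bound on the cost of a single pass of bucket elimination. The next proposition shows that the cost of an omitted item does not depend on how far it is carried.

**Proposition 11** *The number of operations in AnswerRequests is*

$$O\Big(W+\sum_{(t,h,E)\in\mathcal R}\Big(\|K(h)\|+\sum_{e\in E}\|K(\operatorname{last}(e))\|\Big)\Big),$$

*with an absolute constant.*

Proof:

CollectBuckets costs $O(W)$. Give each membership in a store, each call and each omission a weight equal to the number of configurations of the store's frame. By Corollary 4, the cost of answering all calls is at most a constant times the total weight.

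*Calls.* An edge from $v$ to a child $c$ makes at most one call to each $\sigma(v,x)$. Their frames are strictly nested subsets of $K(v)$. By (1), these calls weigh at most $2\|K(v)\|$ in total. Multiplying their results in increasing order and summing out $D$ also costs $O(\|K(v)\|)$. Each child contributes an item to $\beta(v)$, so all edges together cost $O(W)$. Likewise, the calls of a request and the multiplication of their results account for $O(\|K(h)\|)$.

*Omissions from $\Lambda$.* All items of a store come from one bucket, and a set $\Lambda(u)$ has at most one item in any bucket. Each call therefore has at most one such omission, which we charge to the call.

*Initial memberships.* The members of the stores $\sigma(v,v)$ weigh at most $W$ in total. So do the members $\rho_c$, of which there is at most one per edge.

*Remaining memberships and omissions.* Each of these concerns an item $e$ that is omitted by a request, or is protected at a child $c$ when PassStores enters $c$. In the first case, charge it to $e$ and that request. In the second, charge it to $e$ and a request that makes $e$ protected at $c$.

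Fix a request $(t,h,E)$ and $e\in E$, and put $x=\operatorname{last}(e)$. All charges to this pair concern the stores $\sigma(u,x)$ with $u\in[x,h]$. Each distinct store in this sequence accounts for at most one membership of $e$.

Each also accounts for at most one omission. For the last store, this is the omission by the request itself. For any other, it is the omission on the edge of $[x,h]$ where that store is replaced. An edge on which a store is inherited makes no call to it.

The frames of these distinct stores decrease strictly from $K(x)$. By (1), the pair is charged at most $4\|K(x)\|$. Summing over all pairs completes the proof. □

Combining the cost bound with exactness gives the main result.

**Theorem 12** *Let $F$ be an LJF with finite variables and potentials in any commutative semiring. Let agent $A_i$ have $n_i$ clusters, $p_i$ potentials apart from evidence, $m_i$ linkages in total, and at most $d_i$ configurations per cluster. CommunicateBeliefDF computes the exact marginals of Theorem 10 without division or subtraction, sending one message in each direction on each hyperlink. In any order of execution:*

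*(a) Agent $A_i$ performs $O((n_i+p_i+m_i)\,d_i)$ operations.*

*(b) All agents together perform $O((n+p)\,d)$ operations, where $n=\sum_i n_i$, $p=\sum_i p_i$ and $d=\max_i d_i$.*

*The constants are absolute. Each agent can compile its program in deterministic time polynomial in the description of its JT, its interfaces and the domains of its potentials.*

Proof:

(a) Consider $A_i$. Its cluster requests have distinct end vertices and omit no item through $E$. They contribute at most $W$ to the sum in Proposition 11.

For a hyperlink with $r$ linkages, there are $r$ requests and $\sum_Q|E_Q|=2r-1$. They contribute at most $3rd_i$. The final summations that produce the $\mu_Q$ cost at most $rd_i$. The agent's total is therefore

$$O(W+m_id_i). \tag{10}$$

It remains to bound $W$. Variables that first appear in the same cluster have strictly nested sets $K(v)$ inside that cluster. By (1),

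$$\sum_v\|K(v)\|\le2n_id_i.$$

The evidence potentials contribute at most the same amount to $W$. The other inputs contribute at most $(p_i+m_i)d_i$.

An item $\lambda_c$ contributes $\|K(v)\|$, where $v$ is the parent of $c$. At most $n_i$ variables $c$ are the first new variable of a cluster, and they contribute at most $n_id_i$. For every other $c$, the parent is the preceding new variable of the same cluster, so $K(v)\subset K(c)$. These contribute at most $2n_id_i$. Hence $W\le(7n_i+p_i+m_i)d_i$, which proves (a).

(b) Root the hypertree, for counting only. A hyperlink has no more linkages than its lower agent has clusters. Each linkage is counted by two agents, so $\sum_i m_i\le2n$. Now sum (a).

For compilation, there are at most $|N_i|^2$ stores and polynomially many members and calls. The chains and protected sets are found by traversing the elimination tree. Theorem 3 constructs the circuit of each store in polynomial time. □

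For comparison, take a central agent with $r$ clusters and $r$ adjacent agents of one cluster each, with $O(r)$ potentials and bounded $d$. The method of [13] passes $2(r+1)(r-1)$ messages inside the central JT. By Theorem 12, $O(r)$ operations suffice for the whole system.

The following simple bound shows that part (b) is optimal in the worst case for general potentials, even against centralized algorithms that may divide.

**Proposition 13** *Let an LJF have $n$ clusters, each with exactly $d$ configurations, and $p\ge\max(n,2)$ potentials, each defined on a whole cluster. Any arithmetic circuit with binary operations that computes the cluster marginals for all positive table entries has at least $(n+p)d/4$ operations.*

Proof:

The sum of the entries of a cluster marginal is strictly increasing in each of the $pd$ table entries. So every entry influences an output. No output is itself an input, because outputs are homogeneous of degree $p\ge2$. Every entry is thus an operand, and at least $pd/2\ge(n+p)d/4$ operations are needed. □

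Part (a) depends on condition (L1). Without it, computing $n$ messages of nine entries each from a chain can require a superlinear number of additions and multiplications.

We use the theorem of Chazelle and Rosenberg [3]: for infinitely many $n$, there are $n$ intervals of $\{1,\dots,n\}$ whose products of commuting indeterminates require $\Omega(n\alpha(n))$ multiplications. Here $\alpha$ is the inverse Ackermann function. Shih et al. [10] applied that theorem to circuit smoothing. The passage to least monomials below is a form of the envelope argument of Jerrum and Snir [5].

**Proposition 14** *Let $x_0,\dots,x_n$ be ternary variables with potentials $g_i(x_{i-1},x_i)$. For infinitely many $n$, there are $n$ pairs $\{x_a,x_b\}$ with the following property. Any circuit of binary additions, binary multiplications and nonnegative constants that computes the marginals of $\prod_i g_i$ on these pairs, for all nonnegative entries, has $\Omega(n\alpha(n))$ operations.*

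Proof:

For each interval $\{a+1,\dots,b\}$ supplied by [3], take the pair $\{x_a,x_b\}$. Let the values be $0,1,2$. Set $g_i(s,s')$ to $0$ if $s>s'$, to an indeterminate $\xi_i$ if $s=s'=1$, and to $1$ otherwise.

Only nondecreasing configurations contribute. In the marginal entry with $x_a=x_b=1$, every monomial is divisible by $\xi_{a+1}\cdots\xi_b$. This monomial itself occurs, from the configuration that is $0$ before $a$ and $2$ after $b$. It is therefore the lexicographically least monomial of the entry.

Remove identically zero gates, and label every other gate by its least monomial. Since nothing cancels, the label of a sum is the label of one operand. The label of a product is the product of the labels. Replace each sum by that operand and discard multiplications by the monomial $1$. The resulting circuit is no larger and computes all the interval products by multiplication alone. The bound follows from [3]. □

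## 1.7 Entering Observations

We return to probabilities. Private and shared variables are handled in the same way, and the program is not recompiled.

**Algorithm 6 (SetEvidence)** *When an agent observes $x=x_0$, it replaces its potential $\delta_x$ by the indicator of $x_0$.*

The next theorem shows that no separate notice of an observation has to be sent.

**Theorem 15** *Let $F$ be the LJF of an MSBN with joint distribution $P$. Let observations $obs$, with $P(obs)>0$, each be entered by at least one agent. After CommunicateBeliefDF, the output for every cluster $C$ is $P(obs)\,P(C\mid obs)$. The bounds of Theorem 12 apply.*

Proof:

Repeated copies of an indicator multiply to that indicator. Thus $B_F$ is $P$ times the indicator of $obs$, and Theorem 10 gives the outputs. The evidence potentials were included in the count of Theorem 12. □

Agents also remain autonomous between communications. They may add or withdraw their own observations, or revise their own tables.

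**Theorem 16** *After CommunicateBeliefDF, let one agent $A_i$ change entries of its own potentials, including its evidence potentials. Let it evaluate its cluster requests afresh, with the incoming potentials unchanged. It obtains the exact cluster marginals of the modified joint system potential, using $O((n_i+p_i+m_i)d_i)$ operations and no communication.*

Proof:

By Proposition 9 and induction along the hypertree, every potential sent to $A_i$ depends only on potentials on the sender's side of the hyperlink. A new communication would therefore deliver the same incoming potentials. Apply Theorems 10 and 12. □

## 1.8 Remarks

We have shown that exact inference in an LJF needs neither division nor a separate local propagation for each adjacent agent. One program per agent serves all receivers, over any commutative semiring. By (10), its cost is within a constant factor of one elimination pass plus one operation on a largest cluster for each linkage.

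The results concern operation counts for a given LJF. They do not reduce its cluster sizes, and they give no asymptotic gain over the best use of HUGIN division where that is available. The memory needed for table entries has the same bound as the number of operations. On particular networks, lazy propagation may use less memory, because it can also factorize the potential sent over a single linkage. We have not evaluated the method experimentally, and the practical size of the constant inherited from Theorem 3 remains to be determined.
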